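\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,bm,cite}
\allowdisplaybreaks
\renewcommand{\top}{\intercal}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sD}{\mathsf{D}}
\newtheorem{assj}{Assumption}
\newtheorem{lemj}{Lemma}
\newtheorem{thmj}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{remj}{Remark}
\newcommand{\pb}{\noindent\textbf{Proof.} }
\newcommand{\pe}{\hfill\rule{4pt}{8pt}}

\begin{document}
\title{Admissible Gains in Nash Equilibrium Seeking Over Directed Graphs: A Cubic Bound and a Converse Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: In this paper, we ask which proportional gains make continuous-time consensus-based gradient play reach the Nash equilibrium. The pseudogradient is strongly monotone and Lipschitz, and the digraph is strongly connected and weight-balanced. Tang, Yi, Zhang, and Liu proved that all large gains are admissible. We show that their condition cannot be sharpened to an exact threshold. For quadratic games with $N$ scalar decisions, and with unrestricted condition number and edge weights, the maximal number of separate intervals of admissible gains is $\Theta(N^3)$. For twice continuously differentiable games with vector decisions, the possible sets of inadmissible gains are exactly the bounded $F_\sigma$ subsets of $(0,\infty)$. Each such set occurs for three players with planar decisions and condition number at most $20$ on a directed triangle.

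\section{Introduction}

Distributed Nash equilibrium seeking concerns players who compete in a game but can only talk to their neighbors in a network. In a widely used design, each player keeps an estimate of all decisions, mixes it with the estimates of its neighbors, and follows its own partial gradient at this estimate. The relative strength of the two actions is set by one parameter, a consensus gain or, inversely, a step size.

Convergence is known when the consensus action is strong enough. Undirected graphs were treated in \cite{gadjov} in continuous time and in \cite{tatarenko} in discrete time, and gains tuned online were studied in \cite{depersis}. Tang, Yi, Zhang, and Liu \cite{tang} introduced a free proportional gain $\alpha$ over digraphs. They proved exponential convergence for all $\alpha$ above an explicit bound, and saw faster convergence in a simulation when $\alpha$ was raised. Discrete-time results for time-varying and unbalanced digraphs appear in \cite{bianchi1,bianchi2}. These conditions are only sufficient. For instance, the experiment in \cite{bianchi2} still converges with a step $400$ times larger than the certified one. It is thus natural to look for the true critical gain of a given game and graph.

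For general linear systems, the stabilizing values of a gain need not form an interval. They can be located by guardian maps \cite{saydy,zhang} or by $D$-decomposition \cite{gryazina}. Under nonsingularity conditions, a matrix pencil of order $n$ changes inertia at most $n^2$ times \cite{hershkowitz}. Since gradient play with $N$ players has $N^2$ states, these tools allow $O(N^4)$ intervals. The closest construction known to us comes from network synchronization: \cite{duan} gives pencils of order $2(n-1)$ with $n$ stable regions. There both matrices are chosen freely, whereas here one comes from a graph Laplacian and the other from a strongly monotone game. We know of no earlier lower bound growing with $N$ under these constraints.

Motivated by this gap, we determine how complicated the set of admissible gains can be under the assumptions of Theorem 1 in \cite{tang}. First, for quadratic games with $N$ scalar decisions, this set has at most $1+N^2(N-1)/2$ connected components, and it can have $N^3/54-O(N^2)$ of them. Hence, as the gain grows, convergence can be lost and regained far more often than there are states or parameters in the problem. These examples are ill-conditioned and have widely separated edge weights. Second, we prove a converse theorem for nonquadratic games with vector decisions. Apart from being an $F_\sigma$ set, the set of inadmissible gains has no general property other than the boundedness proved in \cite{tang}. Here three players with planar decisions, unit weights, and condition number at most $20$ suffice.

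Section \ref{sec:pre} collects notation and Section \ref{sec:form} states the problem. The two theorems are proved in Section \ref{sec:main} and illustrated in Section \ref{sec:ex}. Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Matrix analysis}

We write $\iu$ for the imaginary unit, $\|\cdot\|$ for the Euclidean or spectral norm, and $\mbox{col}(\cdot)$ for a stacked vector. A matrix is Hurwitz if all its eigenvalues have negative real parts. An $F_\sigma$ set is a countable union of closed sets.

For $X\in\R^{n\times n}$ with eigenvalues $s_1,\dots,s_n$, let $X^{[2]}$ be the operator $u\wedge v\mapsto Xu\wedge v+u\wedge Xv$ on $\wedge^2\R^n$. It depends linearly on $X$, its eigenvalues are $s_j+s_k$ with $j<k$, and its kernel contains $\wedge^2\ker X$. For square matrices $X,Y$, the polynomial $\det(\alpha X+Y)$ has degree at most $\operatorname{rank}X$ and is divisible by $\alpha^{\dim\ker Y}$.

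\subsection{Graph theory}

A digraph $\mathcal G$ has weights $a_{ij}\ge0$ with $a_{ii}=0$. We say that $i$ listens to $j$ if $a_{ij}>0$. The Laplacian is defined by $(Lx)_i=\sum_j a_{ij}(x_i-x_j)$. The digraph is weight-balanced if ${\bf 1}^\top L=0$. If it is also strongly connected, $\lambda_2>0$ denotes the second smallest eigenvalue of $(L+L^\top)/2$.

\section{Problem formulation}\label{sec:form}

Consider $N\ge2$ players. Player $i$ has a decision $z_i\in\R^d$ and a cost $J_i(z)$, where $z=\mbox{col}(z_1,\dots,z_N)$. The pseudogradient is $F=\mbox{col}(F_1,\dots,F_N)$ with $F_i=\nabla_{z_i}J_i$.

\begin{assj}\label{a1}
Each $J_i$ is twice continuously differentiable, and is strictly convex and radially unbounded in $z_i$.
\end{assj}
\begin{assj}\label{a2}
There are $\underline l,l>0$ such that $(z-w)^\top(F(z)-F(w))\ge\underline l\|z-w\|^2$ and $\|F(z)-F(w)\|\le l\|z-w\|$ for all $z,w$.
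\end{assj}
\begin{assj}\label{a3}
The digraph $\mathcal G$ is strongly connected and weight-balanced.
\end{assj}

We call $l/\underline l$ the condition number. The unique Nash equilibrium $z^*$ is the zero of $F$. Player $i$ holds an estimate ${\bf z}^i\in\R^{Nd}$ of $z$, and the algorithm of \cite{tang} reads
\begin{align}\label{alg}
\dot{\bf z}^i=-\alpha\sum\nolimits_{j}a_{ij}({\bf z}^i-{\bf z}^j)-R_iF_i({\bf z}^i),
\end{align}
where $R_i$ inserts a vector into the $i$th block. The extended pseudogradient $\mbox{col}(F_i({\bf z}^i))$ is $l$-Lipschitz because each $F_i$ is, so the remaining hypothesis of \cite{tang} holds automatically.

\begin{defn}
A gain $\alpha>0$ is admissible if the equilibrium ${\bf 1}\otimes z^*$ of \eqref{alg} is locally exponentially stable and attracts every trajectory. The admissible gains form the set $\mathcal S$, and $(0,\infty)\setminus\mathcal S$ is the failure set.
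\end{defn}

\begin{lemj}[Theorem 1 in \cite{tang}]\label{lem:tang}
Under Assumptions \ref{a1}--\ref{a3}, system \eqref{alg} is globally exponentially stable at ${\bf 1}\otimes z^*$ for every $\alpha>(l^2/\underline l+l)/\lambda_2$.
\end{lemj}

This is stated in \cite{tang} for $d=1$. As noted there, the argument carries over to vector decisions. Our goal is to find out what $\mathcal S$ can look like below this bound.

\section{Main result}\label{sec:main}

We first count the components of $\mathcal S$ for quadratic games and then turn to general games. Auxiliary symbols are local to each subsection.

\subsection{Quadratic games}

Let $d=1$. After a translation, a quadratic game has $F(z)=Az$. Conversely, every real $A$ with $A+A^\top$ positive definite comes from a game satisfying Assumptions \ref{a1} and \ref{a2}, namely $J_i=\frac12A_{ii}z_i^2+z_i\sum_{j\ne i}A_{ij}z_j$. System \eqref{alg} becomes
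\[
\dot{\bf z}=-(\alpha{\bf L}+{\bf B}){\bf z},\qquad {\bf L}=L\otimes I_N,\quad {\bf B}=\mbox{diag}(R_1R_1^\top A,\dots,R_NR_N^\top A),
\]
and $\mathcal S$ is the open set of gains for which this system is Hurwitz. Let $\nu(N)$ be the largest number of connected components of $\mathcal S$ over all such games and all digraphs satisfying Assumption \ref{a3}.

We begin with the upper bound. It combines the guardian map of \cite{saydy} with two rank deficiencies.

\begin{lemj}\label{lem:upper}
$\nu(N)\le1+N^2(N-1)/2$.
\end{lemj}
\pb Let $\Delta(\alpha)=\det(\alpha{\bf L}^{[2]}+{\bf B}^{[2]})$. This polynomial is positive on $\mathcal S$, which is nonempty by Lemma \ref{lem:tang}. Since $\dim\ker{\bf L}=N$ and $\dim\ker{\bf B}=N^2-N$, it has at most
\[
\binom{N^2}{2}-\binom N2-\binom{N^2-N}{2}=N^2(N-1)
\]
nonzero roots, counted with multiplicity.

The matrix $\alpha{\bf L}+{\bf B}$ is nonsingular for $\alpha>0$. Indeed, multiplying $(\alpha{\bf L}+{\bf B}){\bf z}=0$ by ${\bf 1}^\top\otimes I_N$ gives $(A{\bf z}^i)_i=0$ for all $i$. Then ${\bf L}{\bf z}=0$, so ${\bf z}={\bf 1}\otimes x$ with $Ax=0$, and $x=0$.

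At a finite positive endpoint of a component of $\mathcal S$, there is therefore a pair of eigenvalues $\pm\iu\omega\neq0$, and $\Delta$ vanishes. An endpoint shared by two components is a multiple root, because $\Delta$ is positive on both sides. Thus $c$ components give at least $2c-2$ positive roots. \pe

\medskip
For the lower bound, we group the players into clusters. Let cluster $v$ have $m_v$ players, let $v(i)$ be the cluster of player $i$, and let $\hat a_{vw}$ be the weights of a strongly connected weight-balanced digraph on the clusters. Consider
\begin{align}\label{clu}
m_v\dot{\bf z}^v=-\alpha\sum\nolimits_w\hat a_{vw}({\bf z}^v-{\bf z}^w)-\sum\nolimits_{i\in v}R_i(A{\bf z}^v)_i,\qquad {\bf z}^v\in\R^N.
\end{align}

\begin{lemj}\label{lem:split}
Fix finitely many gains, at each of which \eqref{clu} is either Hurwitz or has an eigenvalue with positive real part. Then there is a digraph on the players, satisfying Assumption \ref{a3}, for which \eqref{alg} has the same property at each of these gains.
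\end{lemj}
\pb Place the weights $\hat a_{vw}$ between one representative of each cluster. Join any two players of a cluster in both directions with weight $W$. This digraph satisfies Assumption \ref{a3}. The matrix of \eqref{alg} is $-(X+WY)$, where $X,Y$ do not depend on $W$, $Y$ is symmetric positive semidefinite, and $\ker Y$ consists of the states that are constant on clusters.

Let $X_1$ be the compression of $X$ to $\ker Y$. The orthogonal projection onto $\ker Y$ averages over clusters, so $-X_1$ represents \eqref{clu}. As $W\to\infty$, the polynomial $W^{-\operatorname{rank}Y}\det(sI+X+WY)$ tends to a positive multiple of $\det(sI+X_1)$. Hence $\dim\ker Y$ eigenvalues tend to those of \eqref{clu}. The others, divided by $W$, tend to the negative eigenvalues of $-Y$. Any large $W$ works. \pe

\medskip
Next we reduce the eigenvalue problem of \eqref{clu} to $N$ equations. Let $\Re s\ge0$ and $\sigma=s/\alpha$. For each cluster $w$, define $f_{vw}$ and $y_w$ by
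\begin{align}
&f_{ww}=1,\qquad m_v\sigma f_{vw}+\sum\nolimits_u\hat a_{vu}(f_{vw}-f_{uw})=0\quad(v\ne w),\label{f}\\
&y_w=m_ws+\alpha\sum\nolimits_u\hat a_{wu}(1-f_{uw}).\nonumber
\end{align}

\begin{lemj}\label{lem:char}
Equations \eqref{f} have a unique solution, with $|f_{vw}|\le1$ and $\Re y_w\ge0$. Moreover, $s$ is an eigenvalue of \eqref{clu} if and only if some nonzero $x\in\C^N$ satisfies
\begin{align}\label{char}
y_{v(i)}x_i+\sum\nolimits_jA_{ij}f_{v(i)v(j)}x_j=0,\qquad i=1,\dots,N.
\end{align}
\end{lemj}
\pb For $v\ne w$, the equation in \eqref{f} bounds $|f_{vw}|$ by a weighted average of the $|f_{uw}|$ over the clusters $u$ that $v$ listens to. By strong connectivity, the largest modulus is attained at $w$. Applied to the homogeneous system, this gives unique solvability. It also gives $|f_{vw}|\le1$, and so $\Re y_w\ge0$.

In an eigenvector of \eqref{clu}, put $x_j=({\bf z}^{v(j)})_j$. The $j$th coordinates of the equations with $v\ne v(j)$ are equivalent to $({\bf z}^v)_j=f_{v\,v(j)}x_j$. The remaining equations are \eqref{char}. \pe

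\begin{thmj}\label{thm:cubic}
Let $n$ be a positive multiple of $4$ and $N\ge n+7$. Then
\[
1+\Big\lfloor\frac{N-n-5}{2}\Big\rfloor\frac{n(n-1)}4\ \le\ \nu(N)\ \le\ 1+\frac{N^2(N-1)}2 .
\]
In particular, $\nu(N)\ge N^3/54-O(N^2)$ and $\nu(N)=\Theta(N^3)$.
\end{thmj}

The idea is as follows. On a directed ring of length $n$, each player responds to the one whose information takes longest to arrive. This produces a lag of order $n(n-1)$, with time scale $1/\alpha$. We close the lag around $K$ almost undamped oscillators. As in the stability switches of delay equations \cite{cooke}, each oscillator is destabilized once per turn of the phase. Large skew couplings across weak one-way links amplify the loop without affecting monotonicity.

\medskip
\pb The upper bound is Lemma \ref{lem:upper}, and the last claim follows by taking $n=2N/3+O(1)$. For the lower bound, put $m=N-n-5$, $K=\lfloor m/2\rfloor$, and $P=n(n-1)/4$. We will choose frequencies $0<\omega_1<\dots<\omega_K$ and then a small $\eps>0$. Set
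\[
\Omega_k=m\omega_k,\qquad \eta=\eps^4,\qquad b=\eps^{-3}.
\]

\emph{Step 1: the digraph and the game.} Cluster $\sO$ has $m$ players: $o_k,o_k'$ for $1\le k\le K$, and one idle player if $m$ is odd. The other clusters are $\sB=\{e,e'\}$, $\sD_0=\{p,p',q,q'\}$, and $\sD_j=\{r_j\}$ for $1\le j<n$. We write $\sD_n=\sD_0$ and $r_0=p$.

Each $\sD_j$ listens to $\sD_{j+1}$ with weight $1$. With weight $\eta$, cluster $\sD_0$ listens to $\sO$, $\sO$ listens to $\sB$, and $\sB$ listens to $\sD_0$. This union of two directed cycles is strongly connected and weight-balanced.

Let $A=A^0+\eta I$ and $X=\sum_kx_{o_k}$, where the nonzero rows of $A^0$ are
\begin{align*}
(A^0x)_{o_k}&=\Omega_kx_{o_k'}+b(x_p-x_e), &(A^0x)_{o_k'}&=-\Omega_kx_{o_k},\\
(A^0x)_p&=2x_p+x_{p'}-bX, &(A^0x)_{p'}&=-x_p,\\
(A^0x)_q&=2x_q+x_{q'}+x_{r_{n-1}}+bx_e, &(A^0x)_{q'}&=-x_q,\\
(A^0x)_e&=2x_e+x_{e'}+b(X-x_q), &(A^0x)_{e'}&=-x_e,\\
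(A^0x)_{r_j}&=x_{r_j}-x_{r_{j-1}}\quad(1\le j<n).
\end{align*}
In the quadratic form, all terms containing $b$ or a primed variable cancel. For real $x$, the inequality $|uv|\le(u^2+v^2)/2$ then gives
\[
x^\top A^0x=2x_p^2+2x_q^2+2x_e^2+x_qx_{r_{n-1}}+\sum\nolimits_{j=1}^{n-1}x_{r_j}(x_{r_j}-x_{r_{j-1}})\ge0 .
\]
Thus the game is $\eta$-strongly monotone.

\emph{Step 2: a scalar characteristic equation.} Let $\Re s\ge0$, and define
\[
g=(1+4\sigma)^{-1}(1+\sigma)^{1-n},\qquad \chi=(1+4\sigma)(1-g),\qquad \chi_1=(1+\sigma)(1-g).
\]
Since $\chi=4\sigma+1-(1+\sigma)^{1-n}$, we have $\Re\chi>0$ for $\sigma\neq0$. The ratio $\chi/\sigma$ tends to $n+3$ at zero and to $4$ at infinity. Hence $|\chi/\sigma|$ lies between two positive constants on the closed right half-plane. Solving \eqref{f} gives
\begin{gather*}
f_1:=f_{\sD_0\sO}=\frac{\eta}{\eta+\chi},\quad f_2:=f_{\sB\sD_0}=\frac{\eta}{\eta+2\sigma},\quad f_3:=f_{\sO\sB}=\frac{\eta}{\eta+m\sigma},\\
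f_{\sO\sD_0}=f_2f_3,\qquad f_{\sD_0\sB}=f_1f_3,\qquad f_{\sB\sO}=f_1f_2 .
\end{gather*}
Put $\phi=f_1f_2f_3$ and $Y_v=y_v+\eta$, so that $\Re Y_v>0$. For fixed $\alpha$, uniformly in $s$,
\begin{align}\label{Y}
Y_\sO=ms+O(\eta),\qquad Y_\sB=2s+O(\eta),\qquad Y_{\sD_0}=\alpha\chi+O(\eta).
\end{align}
Define
\begin{gather*}
T_\sO=\sum_{k=1}^K\frac{Y_\sO}{Y_\sO^2+\Omega_k^2},\qquad T_\sB=\frac{Y_\sB}{(1+Y_\sB)^2},\qquad T_\sD=\frac{Y_{\sD_0}}{(1+Y_{\sD_0})^2},\\
\Gamma=\prod_{j=1}^nf_{\sD_j\sD_{j-1}}\prod_{j=1}^{n-1}(1+Y_{\sD_j})^{-1}.
\end{gather*}
No denominator vanishes, and $|\Gamma|\le1$. In \eqref{char}, the idle variable is zero, and we can solve for all primed variables, the $x_{o_k}$, and $x_{r_1},\dots,x_{r_{n-1}}$. This leaves
\begin{align*}
X&=bT_\sO f_3(x_e-f_2x_p), & x_p&=bT_\sD f_1X,\\
x_q&=-T_\sD(\Gamma x_p+bf_1f_3x_e), & x_e&=bT_\sB f_2(x_q-f_1X).
\end{align*}

Let $\rho=|s|+\eta$. Below, $C$ denotes constants independent of $s$ and of small $\eps$. They may depend on $N$, $\alpha$, and the $\omega_k$. The formulas above give
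\begin{align}\label{bounds}
|\phi|\le C\eta^3/\rho^3,\qquad |T_\sB|,\,|T_\sD|\le C\rho .
\end{align}
Hence $|b^2\phi T_\sB T_\sD|\le C\eps^6/\rho\le C\eps^2$. For small $\eps$, the last three equations therefore determine $x_p,x_q,x_e$ as multiples of $X$. Substituting in the first, we find that $s$ is an eigenvalue of \eqref{clu} if and only if
\begin{align}\label{scalar}
1+T_\sO E=0,\qquad E:=b^2\phi\Big[T_\sD+\frac{T_\sB(1+bT_\sD^2\Gamma)}{1+b^2\phi T_\sB T_\sD}\Big].
\end{align}

\emph{Step 3: location of the roots.} Fix small disjoint closed discs around the points $\pm\iu\omega_k$, independent of $\eps$ and not containing zero. By \eqref{bounds}, $|E|\le C(\eps^3+\eps^6/\rho^2)$. Outside the discs, \eqref{Y} gives $|T_\sO|\le C\min\{1,\rho\}$, and so
\[
|T_\sO E|\le C(\eps^3+\eps^6/\rho)\le C\eps^2 .
\]
Thus, for small $\eps$, every eigenvalue with $\Re s\ge0$ lies in one of the discs. By conjugation it suffices to treat those around $+\iu\omega_k$.

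At $\eta=0$ and $s=\iu\omega_k$, the linear systems \eqref{f} with $w=\sD_j$ are still nonsingular. Near this point their solutions are analytic in $(\eta,s)$. At $\eta=0$ they give $f_{\sD_{j+1}\sD_j}=(1+m_{\sD_j}\sigma)g$, and $Y_{\sD_j}=\alpha\chi_1$ for $1\le j<n$. If the disc is small enough, $E$ is therefore analytic on the whole disc, \eqref{Y} remains valid there, and uniformly on it
\[
\Gamma\to\frac{g^{n-1}}{(1+\alpha\chi_1)^{n-1}},\qquad \frac{\phi}{\eta^3}\to\frac1{2m\sigma^2\chi}\qquad(\eps\to0).
\]
Since $b^3\eta^3=\eps^3$ and $b^2\eta^3=\eps^6$, we obtain $E=\eps^3\big(\alpha^3H/(m\Pi)+o(1)\big)$, where
\[
H(\sigma)=\frac{\chi\,g^{n-1}}{\sigma},\qquad \Pi=(1+2s)^2(1+\alpha\chi)^4(1+\alpha\chi_1)^{n-1}.
\]
On the disc, $T_\sO-\frac12(Y_\sO-\iu\Omega_k)^{-1}$ is analytic and bounded. Hence
\[
(Y_\sO-\iu\Omega_k)(1+T_\sO E)=(Y_\sO-\iu\Omega_k)(1+O(\eps^3))+E/2
\]
is analytic and tends uniformly to $m(s-\iu\omega_k)$. By Rouch\'e's theorem it has exactly one zero $s_k$ in the disc. As $\eta=o(\eps^3)$, this zero satisfies
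\begin{align}\label{root}
s_k=\iu\omega_k-\frac{\eps^3\alpha^3}{2m^2}\,\frac{H}{\Pi}\bigg|_{s=\iu\omega_k}+o(\eps^3).
\end{align}
The factor $Y_\sO-\iu\Omega_k$ does not vanish for $\Re s\ge0$. So the eigenvalues with $\Re s\ge0$ are exactly those $s_k,\overline{s_k}$ that lie in this half-plane.

\emph{Step 4: choice of the frequencies and gains.} For $t>0$, a continuous argument of $H(\iu t)$ is
\[
\arg\chi(\iu t)-\frac\pi2-(n-1)\arctan4t-(n-1)^2\arctan t .
\]
Here $\arg\chi(\iu t)\in(-\frac\pi2,\frac\pi2)$ tends to $\frac\pi2$ both as $t\to0$ and as $t\to\infty$. The argument of $H(\iu t)$ thus runs from $0$ to $-2\pi P$. We can therefore find $M>1$ and
\[
M^{-1}=t_0<t_1<\dots<t_{2P}=M
\]
such that $(-1)^j\Re H(\iu t_j)>0$ for all $j$, and $\Re H(\iu t)>0$ for all positive $t\notin(M^{-1},M)$.

Take $\omega_k=\gamma M^{2k}$ with $\gamma>0$, and consider the gains $\alpha_{kj}=\omega_k/t_j$. Since $\alpha_{k,0}=\alpha_{k+1,2P}$, these are $2PK+1$ distinct numbers. In increasing order, the parity of $j$ alternates and is even at both ends. The ratio $\omega_{k'}/\alpha_{kj}=M^{2(k'-k)}t_j$ does not depend on $\gamma$, and lies outside $(M^{-1},M)$ when $k'\ne k$.

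As $\gamma\to0$, we have $\Pi\to1$ at each of the finitely many points $(\alpha,s)=(\alpha_{kj},\iu\omega_{k'})$. Fix $\gamma$ so small that $\Re(H/\Pi)$ has the sign of $\Re H$ at all of them. Then fix a small $\eps$. By \eqref{root}, system \eqref{clu} is Hurwitz at $\alpha_{kj}$ for even $j$, and has an eigenvalue with positive real part for odd $j$. Lemma \ref{lem:split} transfers this to \eqref{alg}, so $\mathcal S$ has at least $PK+1$ components. \pe

\begin{remj}
The alternation is strict at finitely many gains, so it survives small perturbations of the game and of the balanced weights. It also applies to the second algorithm of \cite{tang}, in which player $i$ multiplies its gain by an eigenvector estimate $\xi_i^i(t)$. On our digraph, $\xi_i^i(t)\to1/N$ exponentially by Lemma 2 in \cite{tang}. An exponentially vanishing perturbation of a constant linear system preserves its Lyapunov exponents \cite{coppel}. With gain $N\alpha_{kj}$, that algorithm therefore converges exponentially for even $j$ and has unbounded trajectories for odd $j$.
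\end{remj}

\subsection{General games}

We now build a family of linear games, each of which fails at a single gain, and combine them in one nonlinear game at different amplitudes.

Take $N=3$ and $d=2$, identify $\R^2$ with $\C$, and read indices modulo $3$. Player $i$ listens to player $i-1$ with weight $1$. For a smooth map $\psi\colon\C^2\to\C$ with $\psi(0)=0$, let
\begin{align}\label{game}
J_i=\tfrac12|z_i|^2+\Re\big(\overline{z_i}\,\psi(z_{i-1},z_{i-2})\big),\qquad F_i=z_i+\psi(z_{i-1},z_{i-2}).
\end{align}
Assumption \ref{a1} holds. Let $x_i,u_i,v_i$ be the entries of ${\bf z}^i$ in positions $i,i-1,i-2$. With primes denoting derivatives in $\tau=\alpha t$, system \eqref{alg} is
\begin{align}\label{tri}
u_i'=x_{i-1}-u_i,\quad v_i'=u_{i-1}-v_i,\quad x_i'=v_{i-1}-x_i-\frac{x_i+\psi(u_i,v_i)}{\alpha}.
\end{align}

Put $w_0=1+\frac\iu2$ and $w_1=-\frac38-\frac\iu4$. These numbers satisfy
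\begin{align}\label{key}
w_0^3-1=\iu(w_0-w_1).
\end{align}
For $p=(\theta,\delta)\in\R^2$, let $\psi_p(u,v)=\beta_1u+\beta_2v$, with coefficients defined by
\begin{align}\label{beta}
w^2+\beta_1w+\beta_2=(w-w_0+\delta)(w-w_1)+\theta\big[(w-w_0)^2(w+2w_0)-w^3+1\big].
\end{align}
The bracket is affine in $w$, so this makes sense. For $\psi=\psi_p$, system \eqref{tri} splits into three modes, on which the shift $i\mapsto i-1$ acts as a cube root of unity $\zeta$. The eigenvalues of mode $\zeta$ are the numbers $w-1$ with
\begin{align}\label{cubic}
\alpha(w^3-1)+w^2+\beta_1\zeta w+\beta_2\zeta^2=0 .
\end{align}

\begin{lemj}\label{lem:base}
For every $r_0>0$ there is $\kappa>0$ with the following property. If $\psi-\psi_0$ is $\kappa$-Lipschitz, then Assumption \ref{a2} holds with $\underline l=0.11$ and $l=2.2$, and every $\alpha\ge r_0$ is admissible.
\end{lemj}
\pb For $p=0$ we have $\beta_1=-(5+2\iu)/8$ and $\beta_2=-(4+7\iu)/16$. If $\zeta\ne1$, then $\Re(\beta_1\zeta)=(5\pm2\sqrt3)/16>0$. For such $\zeta$ and $|f-\frac12|\le\frac12$, it follows that
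\begin{align}\label{pos}
\Re(1+\beta_1\zeta f+\beta_2\zeta^2f^2)\ge1-\frac{|\beta_1|}2-|\beta_2|=1-\frac{\sqrt{29}+\sqrt{65}}{16}>\frac18 .
\end{align}
For $\psi=\psi_0$, the map $F$ is circulant with eigenvalues $1+\beta_1\zeta+\beta_2\zeta^2$. Their moduli are below $2.18$. Their real parts are at least $\frac18$, by direct evaluation for $\zeta=1$ and by \eqref{pos} otherwise. The first claim follows for small $\kappa$. Lemma \ref{lem:tang} then covers all gains above a fixed $\bar\alpha$.

We next show that \eqref{tri} with $\psi=\psi_0$ is Hurwitz for every $\alpha>0$. It is so for large $\alpha$, so it suffices to exclude roots $w=1+\iu\omega$ of \eqref{cubic} with $\omega$ real. For $\zeta\ne1$, divide \eqref{cubic} by $w^2$ and use $\Re(w-w^{-2})\ge0$ and \eqref{pos} with $f=1/w$. For $\zeta=1$, the equation becomes
\[
\alpha\omega\big[3-\omega^2+3\iu\omega\big]+(\omega-\tfrac12)\big[\tfrac{11}8+\iu(\omega+\tfrac14)\big]=0 .
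\]
The two brackets must be linearly dependent over $\R$, that is,
\[
0=(3-\omega^2)(\omega+\tfrac14)-\tfrac{33}8\omega=-(\omega-\tfrac12)(\omega^2+\tfrac34\omega+\tfrac32).
\]
Thus $\omega=\frac12$, which forces $\alpha=0$.

The solutions of the Lyapunov equations for these Hurwitz matrices are bounded uniformly over $\alpha\in[r_0,\bar\alpha]$. Since $|\psi-\psi_0|\le\kappa\|(u,v)\|$, the same quadratic functions prove global exponential stability on this interval for small $\kappa$. \pe

\medskip
For small gains we use the standard slow--fast decomposition \cite{kokotovic}. Put $y_i=(u_i,v_i)$, $y=\mbox{col}(y_1,y_2,y_3)$, and $\Psi(y)=\mbox{col}(\psi(y_i))$. Then \eqref{tri} has the form
\[
y'=A_1y+A_2x,\qquad x'=A_3y-x-\alpha^{-1}(x+\Psi(y))
\]
with constant matrices. When $\psi=\psi_p$, we write $\Psi(y)=B_py$.

\begin{lemj}\label{lem:slow}
There are $r_0,c_0\in(0,1)$ and smooth functions $X,U,S_1,\lambda$ of $(\alpha,\theta,\delta)\in[0,r_0]^3$, with $U$ invertible, such that, for $S=A_1+A_2X$:
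\begin{itemize}
\item[(a)] $X+B_p+\alpha(XS+X-A_3)=0$ and $\alpha\|XA_2\|\le\frac12$;
\item[(b)] $U^{-1}SU=\mbox{\rm diag}(\lambda,S_1)$ with $S_1+S_1^*\preceq-2c_0I$, and the first column of $U$ satisfies $y_1=y_2=y_3$;
\item[(c)] $\Re\lambda\le-\frac14(\alpha-\theta)^2-\frac12\delta$.
\end{itemize}
\end{lemj}
\pb The implicit function theorem at $\alpha=0$, $p=0$, $X=-B_0$ gives (a). By local uniqueness, $X$ intertwines the cyclic shifts of $y$ and $x$, so $S$ commutes with the shift. At the origin, the eigenvalues of $S$ in mode $\zeta$ are $\zeta w_0-1$ and $\zeta w_1-1$. All have negative real parts, except the simple eigenvalue $w_0-1=\iu/2$ of mode $\zeta=1$. Smoothness of the spectral projections gives (b), after choosing a basis of the stable subspace from a Lyapunov equation.

For $\alpha>0$, (a) says that the subspace $x=Xy$ is invariant for \eqref{tri} with $\psi=\psi_p$. By \eqref{beta} and \eqref{cubic}, $w=1+\lambda$ is thus the root near $w_0$ of
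\[
(\alpha-\theta)(w^3-1)+(w-w_0+\delta)(w-w_1)+\theta(w-w_0)^2(w+2w_0)=0 .
\]
Whenever $\alpha=\theta$ and $\delta=0$, we get $w=w_0$, and $\partial_\alpha w=-\iu$ by \eqref{key}. So $\Re\lambda$ and $\partial_\alpha\Re\lambda$ vanish along this line. At the origin, implicit differentiation gives
\[
\partial_\delta w=-1,\qquad \partial_\alpha^2\Re w=2\Re\frac{1+3\iu w_0^2}{w_0-w_1}=-\frac{136}{157}.
\]
For small $r_0$, both $\partial_\delta\Re\lambda$ and $\partial^2_\alpha\Re\lambda$ are at most $-\frac12$ on the cube. Taylor's formula gives (c). \pe

\medskip
With these two lemmas, we can prove the converse of Lemma \ref{lem:tang}.

\begin{thmj}\label{thm:conv}
For $\mathcal U\subset(0,\infty)$, the following are equivalent.
\begin{itemize}
\item[(i)] $\mathcal U$ is the failure set of some game and digraph satisfying Assumptions \ref{a1}--\ref{a3}, for some $N$ and $d$.
\item[(ii)] $\mathcal U$ is a bounded $F_\sigma$ set.
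\item[(iii)] $\mathcal U$ is the failure set of such a game with $N=3$, $d=2$, $C^\infty$ costs, and $l/\underline l\le20$, on the directed triangle with unit weights. Moreover, \eqref{alg} has a nonconstant periodic trajectory for each $\alpha\in\mathcal U$.
\end{itemize}
\end{thmj}
\pb Clearly (iii) implies (i). Assume (i). Then $\mathcal U$ is bounded by Lemma \ref{lem:tang}. Let $\mathcal S_k$ be the set of gains for which the Jacobian at the equilibrium is Hurwitz and the closed ball of radius $k$ around the equilibrium is attracted to it. Local exponential stability is equivalent to a Hurwitz Jacobian \cite{khalil}, so $\mathcal S=\bigcap_{k\ge1}\mathcal S_k$. If $\alpha\in\mathcal S_k$, a quadratic Lyapunov function gives an open neighborhood of the equilibrium that is attracted for all nearby gains. Every point of the ball reaches this neighborhood in finite time. By continuous dependence and compactness, this persists for nearby gains. Thus each $\mathcal S_k$ is open, and (ii) follows.

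It remains to derive (iii) from (ii). Take $r_0$ from Lemma \ref{lem:slow} and then $\kappa$ from Lemma \ref{lem:base}. Let $r\in(0,r_0]$ and $\eps>0$ be small. Multiplying all costs by a positive constant multiplies the failure set by that constant, so we may assume $\mathcal U\subset(0,r)$.

\emph{Step 1: the game.} There is a $C^\infty$ curve $p=(\theta,\delta)\colon\R\to[0,r]^2$ with speed at most $\eps$, equal to $(0,r)$ on $(-\infty,0]$, such that
\begin{align}\label{curve}
\{\theta(\rho):\rho\in\R,\ \delta(\rho)=0\}=\mathcal U .
\end{align}
Indeed, write $\mathcal U=\bigcup_{k\ge1}\mathcal K_k$ with compact, possibly empty, $\mathcal K_k\subset(0,r)$. Choose smooth functions $d_k\colon[0,r]\to[0,r]$ that vanish exactly on $\mathcal K_k$ and equal $r$ near both endpoints. Let $p$ run slowly along the graph of $d_1$ from left to right, along that of $d_2$ from right to left, and so on, resting for a unit interval at each end. Define
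\[
\psi(u,v)=\psi_{p(\ln\|(u,v)\|)}(u,v),\qquad\psi(0)=0 .
\]
This map is $C^\infty$ and is linear near zero. Its derivative differs from $\psi_0$ by $O(r+\eps)$ uniformly. For small $r$ and $\eps$, Lemma \ref{lem:base} gives $l/\underline l\le20$ and shows that all $\alpha\ge r_0$ are admissible.

\emph{Step 2: gains in $\mathcal U$ fail.} Let $\alpha\in\mathcal U$ and choose $\rho$ with $p(\rho)=(\alpha,0)$. Set
\[
x_i=ae^{\iu\tau/2},\qquad u_i=x_i/w_0,\qquad v_i=x_i/w_0^2,
\]
with $a>0$ such that $\|(u_i,v_i)\|=e^\rho$. Along this curve $\psi=\psi_{(\alpha,0)}$, and $w_0$ solves \eqref{cubic} with $\zeta=1$. So the curve is a periodic trajectory of \eqref{tri}.

\emph{Step 3: all other gains are admissible.} Let $\alpha\in(0,r_0]$. The usual theory of slowly varying systems needs a uniform stability margin, which is absent here. Instead, we show that every error term is small compared with the dissipation itself.

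Along a trajectory, put $\rho=\ln(\|y\|/\sqrt3)$ and evaluate the functions of Lemma \ref{lem:slow} at $(\alpha,p(\rho))$. They are constant near $y=0$, so they are smooth functions of the state. Define
\[
q=x-Xy,\qquad \mbox{col}(c,h)=U^{-1}y,\qquad \Delta=|\Re\lambda|\,|c|+\|h\|+\|q\|,
\]
with $c\in\C$ and $h\in\C^5$. Below, constants $C$ do not depend on $\alpha$, $\eps$, or the curve $p$.

We have $y'=Sy+A_2q$ and $\|(S-\lambda I)y\|\le C\|h\|$. From $\rho'\|y\|^2=\Re(y^*y')$, it follows for $y\ne0$ that $|\rho'|\,\|y\|\le C\Delta$. Hence
\begin{align}\label{e1}
\|X'y\|+\|(U^{-1})'y\|\le C\eps\Delta .
\end{align}

Next, player $i$ uses the parameter $p(\ln\|y_i\|)$ rather than $p(\rho)$. Since $t|\ln t|\le\sqrt3\,|t-1|$ on $[0,\sqrt3]$,
\[
|\psi(y_i)-\psi_{p(\rho)}(y_i)|\le C\eps\|y_i\|\,\big|\ln\|y_i\|-\rho\big|\le C\eps\,\Big|\|y_i\|-\frac{\|y\|}{\sqrt3}\Big| .
\]
The last factor is Lipschitz in $y$. By Lemma \ref{lem:slow}(b), it vanishes on the span of the first column of $U$, which is within distance $C\|h\|$ of $y$. Therefore
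\begin{align}\label{e2}
\|\Psi(y)-B_py\|\le C\eps\Delta .
\end{align}

Lemma \ref{lem:slow}(a) gives
\[
\alpha q'=-(1+\alpha)q-\alpha XA_2q-(\Psi(y)-B_py)-\alpha X'y .
\]
Combining this with \eqref{e1}, \eqref{e2}, and $\Re\lambda\le0$, we find one constant $C_1$, of the same kind as $C$, for which the upper Dini derivatives satisfy
\begin{align*}
D^+|c|&\le-|\Re\lambda|\,|c|+C_1\|q\|+C_1\eps\Delta,\\
D^+\|h\|&\le-c_0\|h\|+C_1\|q\|+C_1\eps\Delta,\\
\alpha D^+\|q\|&\le-\tfrac12\|q\|+C_1\eps\Delta .
\end{align*}
Let $V=|c|+\|h\|+(4C_1+2)\alpha\|q\|$. If $\eps\le c_0/(8C_1(C_1+1))$, which does not involve $\alpha$, then
\[
D^+V\le-c_0\Delta+4C_1(C_1+1)\eps\Delta\le-\tfrac12c_0\Delta .
\]

For fixed $\alpha$, the function $V$ is locally Lipschitz and lies between two positive multiples of $\|(x,y)\|$. Suppose $\alpha\notin\mathcal U$. By \eqref{curve} and Lemma \ref{lem:slow}(c), $\Re\lambda<0$ at every state. So the continuous function $\Delta$ is positive away from the origin, and the origin is globally asymptotically stable. Since \eqref{tri} is linear near the origin, it is also locally exponentially stable. Thus $\alpha$ is admissible. \pe

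\begin{remj}
Neither theorem conflicts with \cite{tang}, since all failures occur at or below the bound of Lemma \ref{lem:tang}. That bound may well be lowered. However, no condition of the form $\alpha>\alpha^*$ can be both necessary and sufficient in general, even if $\alpha^*$ may depend on the entire game and digraph. In particular, success at one gain does not certify any given larger gain.
\end{remj}

\section{Examples}\label{sec:ex}

In this section, we give three exact illustrations.

First, take two players joined in both directions with unit weight, and $F(z)=\mbox{col}(z_1+3z_2,\,z_2-3z_1)$. The eigenvalues of \eqref{alg} solve $s^2+(2\alpha+1)s+\alpha(1\pm3\iu)=0$. They have negative real parts exactly when $(2\alpha+1)^2>9\alpha$. Hence $\mathcal S=(0,\frac14)\cup(1,\infty)$, while Lemma \ref{lem:tang} certifies $\alpha>5+\sqrt{10}/2$.

Second, take $N=100$ and $n=64$ in Theorem \ref{thm:cubic}. Then $K=15$ and $P=1008$. We obtain a quadratic game whose admissible gains form at least $15121$ separate intervals, although the algorithm has only $10^4$ states.

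Third, apply Theorem \ref{thm:conv} to $\mathcal U=\mathbb Q\cap(0,1)$. In the resulting three-player game, a gain in $(0,1)$ is admissible if and only if it is irrational. No game satisfying our assumptions has the opposite property, because the irrationals in $(0,1)$ do not form an $F_\sigma$ set.

\section{Conclusion}\label{sec:con}

The admissible gains of consensus-based gradient play have been studied for strongly monotone Lipschitz games over strongly connected weight-balanced digraphs. They form $\Theta(N^3)$ intervals in the worst case for quadratic games with scalar decisions. For smooth games with planar decisions, their complement can be any bounded $F_\sigma$ set. We have not closed the gap between the constants $1/54$ and $1/2$. It also remains to decide whether the cubic order persists for undirected graphs or bounded condition numbers, and whether Theorem \ref{thm:conv} holds with scalar decisions.

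\end{document}
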